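# Halfspaces can be metalearned efficiently under any common marginal

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that many classification tasks are labeled by halfspaces in $\mathbb R^d$ whose normals lie in an unknown $k$-dimensional subspace. A number of examples per task that does not depend on $d$ is known to suffice for metalearning. Efficient algorithms with this property, however, have required a margin or a well-behaved input distribution. We remove both requirements when the tasks have a common marginal, which may be arbitrary and unknown. Our metalearner uses $\mathrm{poly}(k/\epsilon)$ examples per training task and runs in time $\mathrm{poly}(d)\cdot(k/\epsilon)^{O(k^3)}$. It then learns a new task to error $\epsilon$ from an almost optimal $\widetilde O(k/\epsilon)$ examples. For fixed $k$ and $\epsilon$, even two examples per training task allow metalearning in polynomial time. The algorithm grows the features of a linear attention layer, building on an analysis of Magen and Vardi for Gaussian mixtures. We also show that the common marginal cannot be dropped. Without it, under a standard hardness assumption, no polynomial-time metalearner exists for $k=\log^a d$, for any constant $a\in(0,1)$.

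## 1 Introduction

In *metalearning*, a learner sees a few examples from each of many related tasks and uses them to adapt quickly to a new task [6]. The basic model for classification is that of *halfspaces with a shared linear representation*. Each task is labeled by $x\mapsto\mathrm{sign}\langle w,x\rangle$, and all the vectors $w\in\mathbb R^d$ lie in an unknown subspace $U$ of dimension $k\ll d$.

Aliakbarpour et al. [1] showed that this model can be metalearned under arbitrary distributions, with a number of examples per task that is independent of $d$. Their learner minimizes an empirical error over all subspaces, and no efficient implementation is known. Bairaktari et al. [4] drew attention to the lack of efficient algorithms for classification under general distributions. They gave one for the case where $U$ is spanned by $k$ coordinates and every task has a large margin.

**Metalearning Objective.** The learner is trained on $B$ random tasks with $N$ examples each. It then receives $M$ in-context examples from a new task and must label a further point of that task with error at most $\epsilon$. There are two reference points:

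- **Learning the task alone** requires $M=\Omega(d/\epsilon)$.
- **Learning with $U$ known** requires $M=\Omega(k/\epsilon)$.

A single halfspace can be learned in polynomial time under every distribution, with no margin. This suggests the following question.

> *Can halfspaces with a shared representation be metalearned in polynomial time, with $N$ and $M$ independent of $d$, when the inputs have no margin and no particular distribution?*

Our starting point is the work of Magen and Vardi [20], who showed that linear attention metalearns Gaussian mixtures whose means lie in a shared subspace. Their model never searches for the subspace. It is linear in the outer product of a context average and a query, and these products can be pooled across tasks. The subspace appears only in the analysis, which averages the margin constraints over tasks and bounds the error terms using $k$ in place of $d$. We show that this idea works under an arbitrary marginal if the attention layer is allowed to acquire new features.

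### 1.1 Our contribution

The answer to the question depends on whether the tasks share their marginal distribution on inputs.

- For an arbitrary, unknown common marginal, the answer is yes for every fixed $k$. We achieve $N=\mathrm{poly}(k/\epsilon)$ and $M=\widetilde O(k/\epsilon)$ in time $\mathrm{poly}(d)\cdot(k/\epsilon)^{O(k^3)}$, where the exponent of $d$ is an absolute constant (Theorem 3.1). To our knowledge, no such algorithm was known even for $k=2$.
- For fixed $k$ and $\epsilon$, two examples per training task suffice, and the output is a single linear attention layer over learned features (Theorem 3.2). One example per task does not suffice.
- If the marginals may differ, the answer is no already for $k=\lceil\log^a d\rceil$, assuming that agnostic learning of halfspaces is hard (Theorem 3.3). This holds for improper learners and noiseless labels. For $a<1/3$ and constant $\epsilon$ our algorithm runs in polynomial time, so the two settings are separated.

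### 1.2 Related Work

**Distribution-free metalearning.** Sample complexity bounds go back to Baxter [6]. The regime of few examples per task is studied in [1, 3], without bounds on running time. The boosting algorithm of [4] allows different marginals and is polynomial in $k$, but it needs a coordinate subspace and $\mathrm{poly}(k/\gamma)$ examples per task for margin $\gamma$. Deng and Qiao [10] give an efficient algorithm for identical marginals, which learns each new labeling function from a sample whose size grows with $d$.

**Efficient representation learning.** Balcan et al. [5] treat halfspaces under log-concave distributions and learn some tasks from scratch. Convex methods based on the trace norm [8, 21] have norm-dependent bounds, which for classification amount to a margin assumption. For regression with well-behaved covariates, see [12, 23].

**In-context classification.** Frei and Vardi [14] analyzed linear attention on Gaussian mixtures, and Magen and Vardi [20] introduced the shared subspace. A recent robust extension [18] also assumes Gaussian mixtures. Our training procedure is designed by hand, and we make no claim about gradient descent.

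**Techniques.** Rescaling the points that are not yet classified is due to Blum et al. [7], and we use the version of Diakonikolas et al. [11]. Correcting a predictor on its own level sets is the idea behind multicalibration [16]. Products of estimates from two parts of one task are used by Kong et al. [17]. Our test for comparing two tasks adapts the projected-tensor test of Li and Liu [19], and iterates it because our tasks need not form separated clusters. The lower bound uses a moment-curve construction in the style of [2].

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and for the operator norm of a matrix. For a function $h$, let $\|h\|_{\mathcal D}^2=\mathbb E_{x\sim\mathcal D}h(x)^2$. Let $(t)_+=\max(t,0)$. The degree of every $\mathrm{poly}(\cdot)$ is an absolute constant. We treat square roots and eigendecompositions as exact polynomial-time operations.

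### 2.1 Data Generation Setting

Let $\mathcal X$ be the set of nonzero vectors in $\mathbb Z^d$ with $b$-bit entries. Rational inputs can be scaled to this form. None of our sample sizes depends on $b$.

**Assumption 2.1 (task distribution).** There are a distribution $\mathcal D$ on $\mathcal X$, a subspace $U\subseteq\mathbb R^d$ of dimension at most $k$, and a distribution $\mathcal Q$ on $U$, all unknown. A task is a draw $w\sim\mathcal Q$. Its examples are independent pairs $(x,f_w(x))$, where $x\sim\mathcal D$ and $f_w(x)=\mathrm{sign}\langle w,x\rangle$. Almost surely $\langle w,x\rangle\ne0$.

Affine halfspaces, including those with points on the boundary, are covered by shifting the thresholds slightly and appending a constant coordinate. This increases $k$ by one. Since $\mathcal X$ is finite, we may assume that $\mathcal Q$ has finite support.

The *error* of a metalearner is the probability that it mislabels the query. The probability is over the training data, the new task, its examples and the learner's coins.

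### 2.2 Attention Model

Given a feature map $\phi$, a matrix $W$, a context $(x_i,y_i)_{i=1}^M$ and a query $x$, linear attention predicts the sign of

$$\hat y=\Big(\frac1M\sum_{i=1}^M y_i\phi(x_i)\Big)^{\!\top}W\phi(x).\tag{1}$$

The model of [20] is the case $\phi(x)=x$.

### 2.3 Clusters and Forster Transforms

We use two known results. Haussler [15] proved that a class of VC dimension at most $k$ contains at most $e(k+1)(2e/t)^k$ functions that pairwise disagree with probability at least $t$. Taking a maximal such family for $t=\rho^2/16$ gives the following.

**Fact 2.2.** For $0<\rho\le1/500$, the tasks can be partitioned into at most $\rho^{-3k}$ sets, called *$\rho$-clusters*, such that $\|f_w-f_{w'}\|_{\mathcal D}\le\rho$ within each set.

**Fact 2.3 ([11]).** There is a $\mathrm{poly}(d,b)$-time algorithm that, given $O(d^4)$ samples from any distribution on $\mathcal X$, returns a nonzero subspace $V$ and an invertible linear map $A:V\to V$. With probability at least $0.9$,

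$$\mathbb E\Big[\mathbf 1\{x\in V\}\frac{\langle v,Ax\rangle^2}{\|Ax\|^2}\Big]\ge\frac{\|v\|^2}{4d}\qquad\text{for all }v\in V.$$

Fact 2.3 combines two statements of [11]. Their algorithm finds a subspace $V$ holding at least a $\dim V/d$ fraction of the sample, on which $Ax/\|Ax\|$ has second moment at least $I_V/(2\dim V)$. (Repeated points can be replaced by distinct positive multiples.) Their uniform convergence bound transfers this to the population with additive loss $1/(4d)$.

### 2.4 Information-Theoretic Lower Bounds

**Remark 2.4.** The two reference points in the introduction follow from the VC lower bound [13]. That bound uses a fixed marginal and a fixed distribution over targets. Hence, for $k\ge2$ and small $\epsilon$, $M=\Omega(k/\epsilon)$ is necessary even if $\mathcal D$, $U$ and $\mathcal Q$ are known.

**Remark 2.5.** If $\mathcal Q$ is uniform on $\{w,-w\}$, the label of a single example is independent of its input. Training with $N=1$ then reveals nothing about $w$, and $M=\Omega(d)$ is necessary for small constant error.

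## 3 Main Results

**Theorem 3.1.** *For every $\epsilon\in(0,1/2)$ there is a metalearner that has error at most $\epsilon$ under Assumption 2.1, with*

$$N=\mathrm{poly}(k/\epsilon),\qquad M=O\Big(\frac k\epsilon\log\frac k\epsilon\Big),\qquad B=\mathrm{poly}(d)\cdot(k/\epsilon)^{O(k^3)}.$$

*It runs in time $\mathrm{poly}(d,b)\cdot(k/\epsilon)^{O(k^3)}$.*

**Theorem 3.2.** *For every $\epsilon\in(0,1/2)$ there is an algorithm that uses $N=2$ examples per task and outputs $\phi$ and $W$ such that, under Assumption 2.1, the predictor (1) has error at most $\epsilon$ with $M=(1/\epsilon)^{O(k)}$. It uses $B=\mathrm{poly}(d)\cdot\exp((k/\epsilon)^{O(k)})$ tasks and time $\mathrm{poly}(B,b)$.*

For the lower bound we let each task have its own marginal. Labels remain noiseless, and the normals remain in one $k$-dimensional subspace.

**Assumption A.** For every constant $c\in(0,1)$, no polynomial-time algorithm solves the following problem. The input is a sample from a distribution on $\mathcal X\times\{\pm1\}$, with $b\le d$, on which some halfspace has error at most $\exp(-\log^{1-c}d)$. The goal is to output, with probability $2/3$, any efficiently computable hypothesis with error at most $0.4$.

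Daniely [9] derived this, on the Boolean cube, from an assumption on refuting random XOR formulas. Tiegel [22] derived it, up to the usual discretization of real inputs, from the assumption that worst-case lattice problems have no subexponential-time algorithms.

**Theorem 3.3.** *Suppose that Assumption A holds. Fix $a\in(0,1)$ and let $k=\lceil\log^a d\rceil$. If the marginals may depend on the task, then no $\mathrm{poly}(d,b)$-time metalearner guarantees error $1/4$ with $M\le\exp(\log^{1-a}d)$, whatever the value of $N$.*

Several points are worth noting.

- The value of $M$ in Theorem 3.1 is within a logarithmic factor of the lower bound for a learner that knows $U$. The proof gives $N=\widetilde O(k^8/\epsilon^{12})$, which we have not optimized.
- No diversity condition on $\mathcal Q$ is needed. The subspace need not be identifiable, and our learners do not output it.
- Theorem 3.1 also gives a multitask learner. For $T\ge B^2/\epsilon$ given tasks with a common marginal, let $\mathcal Q$ be uniform on them. With probability $1-\epsilon$ no training task is drawn twice, so $N+M$ examples per task give expected average error at most $2\epsilon$.
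- Theorem 3.2 is consistent with the threshold of $k+2$ examples per task in [1], since we assume a common marginal and output a nonlinear representation of larger dimension.
- The obstacle in Theorem 3.3 is computational. With unlimited time, $M=\widetilde O(k)$ and polynomially many tasks suffice [1].

## 4 Proof Sketch

With $W=(\mathbb E\phi\phi^\top+I)^{-1}$ and an infinite context, (1) computes the ridge regression $p_w$ of $f_w$ on $\phi$. We cannot compute $p_w$ for any individual task. We can, however, estimate averages over tasks of quadratic functions of $p_w$, by pooling the matrices $yy'\phi(x)\phi(x')^\top$ formed from two examples of the same task.

Training starts with no features and repeats two steps.

1. Find a set $C$ of inputs on which the predictions of some group of tasks stay away from $\pm1$.
2. Apply Fact 2.3 to $\mathcal D$ conditioned on $C$, and append the features $g(x)=\mathbf 1\{x\in C\cap V\}\,Ax/\|Ax\|$.

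**Progress.** For each task, some linear function $t_w$ of $g$ is a nonnegative rescaling of $\langle w,x\rangle$. Normalize it so that $\mathbb E|t_w|=1$. The labels satisfy $f_wt_w=|t_w|$, which plays the role of the margin constraint in [20]. Therefore

$$\mathbb E_x[(f_w-p_w)t_w]\ge\mathbb E_x[(1-|p_w|)\,|t_w|].$$

We average this inequality over the group. The danger is that $|t_w|$ may be concentrated on the few points where $|p_w|>1$. Here the hidden subspace enters. All the functions $t_w$ lie in a space of dimension at most $k$, so they have a common envelope of expectation at most $k$. It is therefore enough to control the predictions to accuracy about $\epsilon/k$. Each round gains only $1/\mathrm{poly}(d)$, but the accuracy needed in step 1 does not depend on $d$.

**Finding $C$.** With two examples per task, we take the inputs whose predictions across tasks resemble those of a random input. This set has mass independent of $d$, though very small. To obtain a polynomial dependence on $1/\epsilon$, we instead isolate a group of similar tasks. We do so by testing pairs of tasks with tensors of order $O(k)$.

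**Hardness.** We turn a pool of examples of a noisy halfspace into a task. A polynomial of degree less than $k$ in the index of the example can flip the few wrong labels. This makes the task noiseless, with a normal in a fixed $k$-dimensional subspace.

## 5 Conclusion and Future Directions

Under any common marginal, halfspaces with a shared subspace of fixed dimension can be metalearned in polynomial time with an almost optimal number of in-context examples. When the marginals vary, Assumption A rules this out for slowly growing $k$.

Two cases remain open. We do not know whether time polynomial in $k$ is possible under a common marginal, or whether constant $k$ is tractable when the marginals vary. It would also be interesting to handle label noise, and to determine whether gradient descent on a deeper transformer finds features like ours.

## A Proofs of Theorems 3.1 and 3.2

### A.1 Notations

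Set

$$\alpha=\epsilon/500,\qquad \eta=\alpha^2/k.$$

Every estimate below uses fresh tasks, and its sample size comes from Lemma C.1. Unlabeled points are obtained by discarding labels.

Training lasts $J$ rounds, where $J$ is fixed in Lemma A.4. The map $\phi$ is a concatenation of at most $J$ maps $g:\mathcal X\to\mathbb R^d$ with $\|g(x)\|\le1$, so $\|\phi(x)\|^2\le J$. Define

$$\Sigma=\mathbb E\,\phi\phi^\top,\qquad\mu_w=\mathbb E\,f_w\phi,\qquad p_w(x)=\mu_w^\top(\Sigma+I)^{-1}\phi(x),$$

$$\ell_\phi(w)=\min_a\ \|f_w-\langle a,\phi\rangle\|_{\mathcal D}^2+\|a\|^2,\qquad\mathcal L(\phi)=\mathbb E_{w\sim\mathcal Q}\,\ell_\phi(w).$$

The minimizer is $a_w=(\Sigma+I)^{-1}\mu_w$, so $\|f_w-p_w\|_{\mathcal D}^2\le\ell_\phi(w)\le1$. Appending features never increases $\ell_\phi(w)$.

The algorithm replaces $\Sigma$ by an empirical second moment $\hat\Sigma$. Let

$$\psi=(\hat\Sigma+I)^{-1/2}\phi,\qquad c_w=\mathbb E\,f_w\psi,\qquad\hat p_w(x)=\langle c_w,\psi(x)\rangle,\qquad\Gamma=\mathbb E_{w\sim\mathcal Q}\,c_wc_w^\top.$$

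We call $\psi$ *accurate* if $\|\hat\Sigma-\Sigma\|\le\alpha/(4J)$. With $\mathrm{poly}(J/\alpha)$ points, this holds with probability at least $1-\alpha$. If $(x,y)$ and $(x',y')$ are two examples of a random task, then

$$\Gamma=\mathbb E\big[yy'\,\psi(x)\psi(x')^\top\big].\tag{2}$$

### A.2 Properties of the attention predictor

**Lemma A.1.** *Let $\psi$ be accurate.*

1. *$\mathbb E\psi\psi^\top\preceq I$ and $\|\psi(x)\|^2\le J$.*
2. *$\|\langle a,\psi\rangle\|_{\mathcal D}\le\|a\|$ for all $a$. Also $\|c_w\|\le1$ and $\|c_w-c_{w'}\|\le\|f_w-f_{w'}\|_{\mathcal D}$.*
3. *$|\hat p_w(x)-p_w(x)|\le\alpha/4$ for all $w$ and $x$.*
4. *$\Pr_x(|\hat p_w(x)|\le1-3\alpha)\ge\ell_\phi(w)-8\alpha$.*
5. *Let $\rho\le1/500$. From $\mathrm{poly}(J,\rho^{-k},1/\delta)$ tasks with two examples each, one can compute an orthogonal projection $\Pi$ of rank at most $\rho^{-3k}$ such that $\mathbb E_w\|c_w-\Pi c_w\|^2\le2\rho^2$ with probability at least $1-\delta$.*

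*Proof.* Item 1 follows from $\Sigma\preceq\hat\Sigma+I$ and $\hat\Sigma\succeq0$. It gives the first claim of item 2. By Cauchy–Schwarz, it also gives $\|\mathbb E h\psi\|\le\|h\|_{\mathcal D}$ for every function $h$, which yields the other two claims.

For item 3, both regularized inverses have norm at most one, so they differ by at most $\|\hat\Sigma-\Sigma\|$. Moreover $\|\mu_w\|\,\|\phi(x)\|\le J$.

For item 4, the normal equations read $\mathbb E(f_w-p_w)\phi=a_w$. Hence $\mathbb E(f_w-p_w)p_w=\|a_w\|^2$, and

$$\mathbb E(1-p_w^2)=\|f_w-p_w\|_{\mathcal D}^2+2\|a_w\|^2\ge\ell_\phi(w).$$

The left side is at most $\Pr(|p_w|\le1-4\alpha)+8\alpha$. Now apply item 3.

For item 5, choose one task from each $\rho$-cluster. By item 2, every $c_w$ is within $\rho$ of the span of their vectors. Estimate $\Gamma$ by (2) and apply Lemma C.2 with $\zeta=\rho^2$. ∎

### A.3 Progress on an undecided block

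**Definition A.2.** A set $C\subseteq\mathcal X$ and a distribution $\nu$ on tasks form an *undecided block* if

$$\mathbb E_{w\sim\nu}\big(|\hat p_w(x)|-1+\alpha\big)_+\le\frac{\alpha}{2k}\qquad\text{for every }x\in C.$$

The block has *size* $(\beta,\kappa)$ if $\mathcal D(C)\ge\beta$ and $\kappa\nu\le\mathcal Q$ as measures.

**Lemma A.3.** *Let $\psi$ be accurate, and let $(C,\nu)$ be an undecided block of size $(\beta,\kappa)$. Given a membership test for $C$ and $O(d^4/\beta)$ unlabeled points, one can compute a map $g$ with $\|g(x)\|\le1$ such that, with probability at least $0.8$,*

$$\mathcal L(\phi)-\mathcal L((\phi,g))\ge\frac{\kappa\alpha^2\beta^2}{512d^2}.$$

*Proof.* With probability $0.9$, enough points fall in $C$ to apply Fact 2.3 to $\mathcal D$ conditioned on $C$. If there are too few, set $g=0$. Otherwise let $s(x)=1/\|Ax\|$ and $g(x)=s(x)Ax$ on $C\cap V$, and let both vanish elsewhere. Put $\gamma=\beta/(4d)$. When Fact 2.3 succeeds,

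$$\mathbb E|\langle v,g\rangle|\ge\frac{\mathbb E\langle v,g\rangle^2}{\|v\|}\ge\gamma\|v\|\qquad\text{for all nonzero }v\in V.\tag{3}$$

*A witness for each task.* Define

$$t_w(x)=\frac{s(x)\langle w,x\rangle}{\mathbb E_{x'}|s(x')\langle w,x'\rangle|}.$$

The denominator is positive, because $s>0$ with positive probability and $\langle w,x'\rangle\neq0$ almost surely. We have $\mathbb E|t_w|=1$ and $f_wt_w=|t_w|$. Since $A$ is invertible on $V$, we can write $t_w=\langle v_w,g\rangle$ with $v_w\in V$. By (3), $\|v_w\|\le1/\gamma$.

*A common envelope.* The functions $s(x)\langle u,x\rangle$ with $u\in U$ form a subspace of $L^1(\mathcal D)$ of dimension at most $k$. By Auerbach's lemma, every finite-dimensional normed space has a basis of unit vectors in which every unit vector has all its coordinates in $[-1,1]$. Let $e_1,e_2,\dots$ be such a basis, and put $\bar t=\sum_i|e_i|$. On the support of $\mathcal D$, we have $|t_w|\le\bar t$ for every task, and $\bar t$ vanishes outside $C$. Also $\mathbb E\bar t\le k$.

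*Averaging over tasks.* Let $\delta_w=(|\hat p_w|-1+\alpha)_+$. By Lemma A.1(3), $|p_w|\le1-3\alpha/4+\delta_w$. Thus

$$\mathbb E_x(f_w-p_w)t_w\ge\mathbb E_x(1-|p_w|)|t_w|\ge\frac{3\alpha}4-\mathbb E_x\,\delta_w\bar t.$$

Since $\bar t$ does not depend on $w$, Definition A.2 gives $\mathbb E_\nu\mathbb E_x\,\delta_w\bar t\le k\cdot\alpha/(2k)=\alpha/2$. Writing $G_w=\mathbb E_x(f_w-p_w)g$, we conclude that

$$\mathbb E_\nu\|G_w\|\ge\gamma\,\mathbb E_\nu\langle v_w,G_w\rangle\ge\gamma\alpha/4.$$

*The decrease in loss.* Use the coefficients $(a_w,G_w/2)$ for the features $(\phi,g)$. Since $\|g\|\le1$,

$$\ell_{(\phi,g)}(w)\le\ell_\phi(w)-\|G_w\|^2+\tfrac14\|G_w\|^2+\tfrac14\|G_w\|^2.$$

By Jensen's inequality, the average decrease under $\nu$ is at least $\gamma^2\alpha^2/32$. The decrease is nonnegative for every task and $\mathcal Q\ge\kappa\nu$, which gives the claim. ∎

A *$(\beta,\kappa)$-finder* is a procedure that returns a membership test for a set $C$, with the following guarantee. Whenever $\psi$ is accurate and $\mathcal L(\phi)\ge32\alpha$, with probability at least $\alpha$ there is a $\nu$ for which $(C,\nu)$ is an undecided block of size $(\beta,\kappa)$. We require $\beta$ and $\kappa$ to be independent of $J$.

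**Lemma A.4.** *Given a $(\beta,\kappa)$-finder, run $J=\lceil1024d^2/(\kappa\alpha^4\beta^2)\rceil$ rounds. In each round, compute $\psi$, call the finder, and append the map $g$ of Lemma A.3. The final map satisfies $\mathbb E\,\mathcal L(\phi)\le33\alpha$.*

*Proof.* A round that starts with $\mathcal L\ge32\alpha$ decreases $\mathcal L$ in expectation by at least

$$(1-\alpha)\cdot\alpha\cdot0.8\cdot\frac{\kappa\alpha^2\beta^2}{512d^2}\ \ge\ \Delta:=\frac{\kappa\alpha^3\beta^2}{1024d^2}.$$

The loss lies in $[0,1]$ and never increases. If the final loss is at least $32\alpha$, then so was the loss in every round. Hence this event has probability at most $1/(J\Delta)\le\alpha$. ∎

Both of our finders define $C$ by linear and quadratic inequalities in $\psi(x)$. The parts of $\phi(x)$ can therefore be evaluated one after another in total time $\mathrm{poly}(J,d,b)$.

### A.4 Proof of Theorem 3.2

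**The finder.** Define a pseudometric on inputs by

$$\mathrm{dist}(x,x')^2=\mathbb E_{w\sim\mathcal Q}(\hat p_w(x)-\hat p_w(x'))^2=(\psi(x)-\psi(x'))^\top\Gamma(\psi(x)-\psi(x')).$$

Using (2), estimate $\Gamma$ to within $\eta^2/(4J)$, with failure probability $\alpha$. All squared distances are then known to within $\eta^2$. Draw $x_0\sim\mathcal D$, and let $C$ consist of the points whose estimated squared distance from $x_0$ is at most $2\eta^2$. The set $C$ contains the ball of radius $\eta$ around $x_0$ and lies in the ball of radius $2\eta$.

Suppose that $\mathcal L(\phi)\ge32\alpha$. By Lemma A.1(4), the set $T=\{w:|\hat p_w(x_0)|\le1-\alpha\}$ has expected mass at least $24\alpha$. Hence $\mathcal Q(T)\ge12\alpha$ with probability at least $12\alpha$. In that case let $\nu$ be $\mathcal Q$ conditioned on $T$. For every $x\in C$,

$$\mathbb E_\nu(|\hat p_w(x)|-1+\alpha)_+\le\mathbb E_\nu|\hat p_w(x)-\hat p_w(x_0)|\le\frac{2\eta}{12\alpha}\le\frac\alpha{2k}.$$

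So $(C,\nu)$ is undecided.

We next bound $\mathcal D(C)$. Let $\bar w$ be a fixed representative of the $\eta^2$-cluster of $w$. View $F(x):w\mapsto\hat p_w(x)$ and $\bar F(x):w\mapsto\hat p_{\bar w}(x)$ as vectors in $L^2(\mathcal Q)$. The vectors $\bar F(x)$ lie in a subspace of dimension at most $\eta^{-6k}$. By Lemma A.1(2),

$$\mathbb E_x\|F(x)-\bar F(x)\|^2\le\eta^4,\qquad\mathbb E_x\|\bar F(x)\|^2\le1.$$

Outside a set of mass $17\eta^2$, we therefore have $\|F-\bar F\|\le\eta/4$ and $\|\bar F\|\le1/\eta$. The ball of radius $1/\eta$ in the subspace has an $\eta/4$-net of size at most $K=(9/\eta^2)^{\eta^{-6k}}$. Thus the remaining inputs split into at most $K$ sets of diameter at most $\eta$. Those of mass below $\beta:=\eta^2/K$ have total mass at most $\eta^2$. Hence $\mathcal D(C)\ge\beta$ except with probability $18\eta^2\le\alpha$.

The procedure succeeds with probability at least $10\alpha$, so it is a $(\beta,12\alpha)$-finder. Lemma A.4 applies with $J=d^2\exp((k/\epsilon)^{O(k)})$.

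**The output layer.** For the final $\phi$, compute $\psi$, and compute $\Pi$ from Lemma A.1(5) with $\rho=\delta=\alpha$. Both steps succeed with probability at least $1-2\alpha$. Output

$$W=(\hat\Sigma+I)^{-1/2}\,\Pi\,(\hat\Sigma+I)^{-1/2}.$$

Then (1) equals $\langle\Pi\hat c,\psi(x)\rangle$, where $\hat c=\frac1M\sum_iy_i\psi(x_i)$ has mean $c_w$ and covariance at most $I/M$. For $M=\lceil\alpha^{-3k-1}\rceil$,

$$\mathbb E\|\Pi\hat c-c_w\|^2\le\alpha^{-3k}/M+2\alpha^2\le2\alpha.$$

A wrong sign implies $(\hat y-f_w(x))^2\ge1$. Write $\hat y-f_w=(\hat y-\hat p_w)+(\hat p_w-p_w)+(p_w-f_w)$. The error is then at most

$$3\big(2\alpha+\alpha^2/16+33\alpha\big)+2\alpha\le\epsilon.\qquad∎$$

### A.5 Isolating a group of similar tasks

**Lemma A.5.** *Let $\psi$ be accurate. There is a procedure that draws a task $w_0\sim\mathcal Q$ and returns a vector $\hat m$ and a matrix $\hat\Lambda$. With probability at least $1-5\eta$, there is a distribution $\nu$ on tasks such that*

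$$\eta^{11k}\nu\le\mathcal Q,\qquad\mathbb E_\nu\|c_w-c_{w_0}\|^2\le17\eta^2,\qquad\|\hat m-m\|\le\frac{\eta^2}J,\qquad\|\hat\Lambda-\Lambda\|\le\frac{\eta^2}J,$$

*where $m$ and $\Lambda$ are the mean and covariance of $c_w$ under $\nu$. The procedure uses $\mathrm{poly}(J)\,\eta^{-O(k^3)}$ tasks, $O(k^2\eta^{-6}\log(1/\eta))$ examples per task, and time $\mathrm{poly}(J,d,b)\,\eta^{-O(k^3)}$.*

*Proof.* Set

$$\theta=\eta^2,\quad\rho=\eta^3,\quad L=\eta^{-9k},\quad r=20k,\quad q=\lceil\rho^{-2}\rceil,\quad S=\lceil2r\ln(1/\theta)\rceil.$$

There are at most $L$ $\rho$-clusters, and $r\eta\le1/25$. We choose the sample sizes so that all estimation steps together fail with probability at most $\eta$.

*Step 1: dimension reduction.* Apply Lemma A.1(5) at scale $\eta^{21k}$. This gives $\Pi$ of rank $D\le\eta^{-63k^2}$. By Markov's inequality,

$$\Pr_w(\|c_w-\Pi c_w\|>\eta)\le2\eta^{40k}.\tag{4}$$

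Identify the range of $\Pi$ with $\mathbb R^D$. For independent tasks $w,w'$, put $u=\Pi(c_w-c_{w'})/2$, so that $\|u\|\le1$. Averaging $y\,\Pi\psi(x)$ over $q$ examples from each task gives an unbiased estimate of $u$, whose covariance $Z$ satisfies $Z\preceq\rho^2I$.

Let $\Xi$ be the tensor product of $r$ independent such estimates. Given the pair, $\mathbb E\,\Xi=u^{\otimes r}$ and $\mathbb E\,\Xi\Xi^\top=(uu^\top+Z)^{\otimes r}$. Expanding the product gives

$$\|\mathbb E\,\Xi\Xi^\top\|\le(\|u\|^2+\rho^2)^r,\qquad\|\mathrm{Cov}\,\Xi\|\le(\|u\|^2+\rho^2)^r-\|u\|^{2r}.\tag{5}$$

*Step 2: a sequence of tests.* We build $S$ tests for pairs of tasks. Test $j$ computes $\Xi$ from fresh examples of the pair and rejects if $\|P_j\Xi\|\ge\theta^r/4$, for a projection $P_j$ defined as follows. Let $\omega_j(w,w')$ be the probability of passing the first $j$ tests, with $\omega_0=1$. Put

$$H_j=\mathbb E\big[\omega_j\,u^{\otimes r}(u^{\otimes r})^\top\big],\qquad\Phi_j=\mathrm{tr}\,H_j=\mathbb E\big[\omega_j\|u\|^{2r}\big].$$

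Then $P_j$ projects onto the top $\lfloor L^2\rfloor$ eigenvectors of an estimate of $H_{j-1}$ with error at most $\theta^{2r}/(2L^2)$.

To obtain this estimate, draw a pair and run the first $j-1$ tests. Return $0$ if one of them rejects. Otherwise return the symmetric part of $\Xi\Xi'^\top$ for two further independent copies. This is unbiased. By (5), its expected squared Frobenius norm is at most $(2D)^{2r}$, which does not depend on $J$ or $d$. So $\eta^{-O(k^3)}$ pairs suffice.

*Step 3: distant pairs are rejected.* Fix $j$, and let $\bar u$ be the value of $u$ at fixed representatives of the $\rho$-clusters of $w$ and $w'$. Then $\|u-\bar u\|\le\rho$. If $\|u\|\ge\theta$,

$$\|u^{\otimes r}-\bar u^{\otimes r}\|\le(\|u\|+\rho)^r-\|u\|^r\le(e^{r\eta}-1)\|u\|^r\le\|u\|^r/10.$$

The tensors $\bar u^{\otimes r}$ span at most $L^2$ dimensions, and pairs with $\|u\|<\theta$ contribute at most $\theta^{2r}$ to $\Phi_{j-1}$. Lemma C.2 therefore gives

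$$\mathbb E\big[\omega_{j-1}\|(I-P_j)u^{\otimes r}\|^2\big]\le\Phi_{j-1}/100+2\theta^{2r}.\tag{6}$$

Call a pair *exposed* if $\|u\|\ge\theta$ and $\|P_ju^{\otimes r}\|\ge\|u\|^r/2$. By (6), the other pairs contribute to $\Phi_{j-1}$ at most

$$\theta^{2r}+\tfrac43\big(\Phi_{j-1}/100+2\theta^{2r}\big)\le\Phi_{j-1}/50+4\theta^{2r}.$$

For an exposed pair, let $v$ be the unit vector along $P_ju^{\otimes r}$. Then $\|P_j\Xi\|\ge\langle v,\Xi\rangle$, and $\langle v,\Xi\rangle$ has mean at least $\|u\|^r/2$. By (5), its variance is at most $(e^{r\eta^2}-1)\|u\|^{2r}\le\|u\|^{2r}/100$. By Chebyshev's inequality, the pair passes test $j$ with probability at most $0.16$.

The tests are independent given the pair, so $\Phi_j\le\Phi_{j-1}/5+4\theta^{2r}$. Hence $\Phi_S\le5^{-S}+5\theta^{2r}\le6\theta^{2r}$. The probability that a pair has $\|u\|\ge\eta$ and passes all tests is thus at most $6(\theta/\eta)^{2r}=6\eta^{40k}$. Together with (4),

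$$\Pr\big(\text{all tests pass and }\|c_w-c_{w'}\|>4\eta\big)\le10\eta^{40k}.\tag{7}$$

*Step 4: close pairs pass.* If $w$ and $w'$ lie in the same $\rho$-cluster, then $\|u\|\le\rho$. By (5), $\mathbb E\|P_j\Xi\|^2\le L^2(2\rho^2)^r$. Since $2\eta^2\le\eta^{3/2}$ and $S\le\eta^{-2}$, the probability that some test rejects is at most

$$16SL^2(2\eta^2)^r\le16S\eta^{12k}\le\eta.\tag{8}$$

*Step 5: the group.* Draw $w_0$ and $Srq$ of its examples, and keep these fixed. Let $\pi(w)$ be the probability that a task $w$, with fresh examples, passes all tests against them. Let $K_0$ be the $\rho$-cluster of $w_0$. Over the choice of $w_0$ and its examples:

- $\mathcal Q(K_0)\ge\eta/L$, except with probability $\eta$.
- $\mathbb E[\pi(w)\mid w\in K_0]\ge1/2$, except with probability $2\eta$, by (8) and Markov's inequality.
- $\mathbb E_w[\pi(w)\mathbf 1\{\|c_w-c_{w_0}\|>4\eta\}]\le10\eta^{40k-1}$, except with probability $\eta$, by (7) and Markov's inequality.

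Suppose that all three hold, and let $\nu=\pi\mathcal Q/\mathbb E\pi$. We have $\mathbb E\pi\ge\eta/(2L)\ge\eta^{11k}$, so $\eta^{11k}\nu\le\mathcal Q$. Under $\nu$, the distance $\|c_w-c_{w_0}\|$ exceeds $4\eta$ with probability at most $10\eta^{28k}\le\eta^2/4$, and it never exceeds $2$. Its mean square is therefore at most $17\eta^2$.

Finally, draw $\mathrm{poly}(J)\,\eta^{-O(k)}$ tasks and keep those that pass all tests against $w_0$. The kept tasks are independent draws from $\nu$. Two more examples from each give unbiased estimates of $\mathbb E_\nu c_w$ and, as in (2), of $\mathbb E_\nu c_wc_w^\top$. Their averages yield $\hat m$ and $\hat\Lambda$. No task supplies more than $(S+2)rq$ examples. ∎

### A.6 Proof of Theorem 3.1

When Lemma A.5 succeeds, $\|m-c_{w_0}\|^2+\mathrm{tr}\,\Lambda\le17\eta^2$. In particular,

$$\|\hat m-c_{w_0}\|\le5\eta,\qquad\mathrm{tr}\,\Lambda\le17\eta^2.\tag{9}$$

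**The finder.** Run Lemma A.5 and return

$$C=\Big\{x:\ |\langle\hat m,\psi(x)\rangle|\le1-2\alpha,\quad\psi(x)^\top\hat\Lambda\psi(x)\le\frac{\alpha^2}{8k^2}\Big\}.$$

Suppose that $\mathcal L(\phi)\ge32\alpha$. With probability at least $16\alpha-5\eta\ge\alpha$, the lemma succeeds and $\ell_\phi(w_0)\ge16\alpha$. Assume this event. Replacing $(\hat m,\hat\Lambda)$ by $(m,\Lambda)$ changes each of the two expressions defining $C$ by at most $\eta^2=\alpha^4/k^2$. Thus, for $x\in C$, we have $|\langle m,\psi(x)\rangle|\le1-\alpha$ and

$$\mathbb E_\nu(|\hat p_w(x)|-1+\alpha)_+\le\mathbb E_\nu|\langle c_w-m,\psi(x)\rangle|\le\sqrt{\psi(x)^\top\Lambda\psi(x)}\le\frac\alpha{2k}.$$

So $(C,\nu)$ is undecided.

A point belongs to $C$ if it satisfies

$$|\hat p_{w_0}(x)|\le1-3\alpha,\qquad|\langle\hat m-c_{w_0},\psi(x)\rangle|\le\alpha,\qquad\psi(x)^\top\Lambda\psi(x)\le\frac{\alpha^2}{16k^2}.$$

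The first condition holds with probability at least $8\alpha$, by Lemma A.1(4). By (9), Lemma A.1(1) and Markov's inequality, the other two fail with probability at most $25\alpha^2$ and $272\alpha^2$. Hence $\mathcal D(C)\ge8\alpha-297\alpha^2\ge\alpha$.

This is an $(\alpha,\eta^{11k})$-finder. Lemma A.4 applies with $J=d^2(k/\epsilon)^{O(k)}$.

**A short list of classifiers.** For the final $\phi$, compute $\psi$, which is accurate with probability at least $1-\alpha$. Run Lemma A.5 independently $R=\lceil2\eta^{-3k-1}\ln(1/\eta)\rceil$ times, and output the classifiers $h_i=\mathrm{sign}\langle\hat m_i,\psi\rangle$.

Call an $\eta$-cluster *good* if it has mass at least $\eta^{3k+1}$ and a run succeeds with probability at least $1/2$ given that $w_0$ lies in it. Clusters that violate the first condition have total mass at most $\eta$. Those that violate the second have total mass at most $10\eta$. For each good cluster, with probability at least $1-\eta$ some successful run has its $w_0$ in that cluster.

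Therefore, except with probability $12\eta$, a new task $w$ satisfies $\|\hat m_i-c_w\|\le6\eta$ for some $i$. For that $i$,

$$\Pr_x(h_i\ne f_w)\le\|f_w-\langle\hat m_i,\psi\rangle\|_{\mathcal D}^2\le3\big(\ell_\phi(w)+\alpha^2/16+36\eta^2\big).$$

The expected error of the best classifier in the list is at most

$$3\big(33\alpha+\alpha^2/16+36\eta^2\big)+12\eta+\alpha\le101\alpha.$$

**The new task.** Predict with the classifier that makes the fewest mistakes on the context. By Lemma C.3, the error is at most $202\alpha+8(1+\ln R)/M$. This is at most $\epsilon$ for some $M=O((k/\epsilon)\log(k/\epsilon))$.

The algorithm calls Lemma A.5 a total of $J+R$ times, and its other steps take time $\mathrm{poly}(J,R,d,b)$. This gives the stated bounds on $N$, $B$ and the running time. ∎

## B Proof of Theorem 3.3

Suppose that such a metalearner exists. We contradict Assumption A with $c=a/2$. Let $\mathcal P$ be a distribution of labeled examples in dimension $d_0$ on which some halfspace has error at most $\lambda=\exp(-\log^{1-a/2}d_0)$. Write $\tilde x=(x,1)$. After a small shift of the threshold, this halfspace is $\mathrm{sign}\langle u,\tilde x\rangle$, with $\langle u,\tilde x\rangle\ne0$ on the whole finite domain.

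Take $d_0$ large. Put $d=(d_0+1)^2$, $k=\lceil\log^ad\rceil\le d_0+1$ and $n=100M$.

**The tasks.** Draw a *pool* $(x_i,y_i)_{i=1}^n$ independently from $\mathcal P$. The associated task is the uniform distribution on the examples

$$\big(\tilde x_i\otimes(1,i,\dots,i^{k-1}),\ y_i\big),\qquad i=1,\dots,n,$$

padded with zeros to dimension $d$. These inputs have $\mathrm{poly}(d)$ bits, and we can draw as many examples of the task as we wish.

Let $E$ be the set of indices that $u$ mislabels. Call the pool *good* if $|E|<k/2$. For a good pool, the polynomial

$$z(i)=\prod_{j\in E}\big((i-j)^2-\tfrac14\big)$$

has degree at most $k-1$. It is negative on $E$ and positive at all other integers. Let $\mathbf z\in\mathbb R^k$ be its coefficient vector. For every $i$,

$$\mathrm{sign}\big\langle u\otimes\mathbf z,\ \tilde x_i\otimes(1,i,\dots,i^{k-1})\big\rangle=\mathrm{sign}\big(z(i)\langle u,\tilde x_i\rangle\big)=y_i.$$

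Every good pool thus gives a noiseless task whose normal lies in the fixed $k$-dimensional subspace $u\otimes\mathbb R^k$. The metalearner has error at most $1/4$ when the pools are conditioned on being good.

**Removing the conditioning.** Since $\log n=O(\log^{1-a}d)$, a pool is bad with probability at most

$$(n\lambda)^{k/2}\le\exp\big(-\Omega(\log^{1+a/2}d)\big)=d^{-\omega(1)}.$$

Stop the metalearner at its polynomial time bound, so that it sees $\mathrm{poly}(d)$ tasks. On unconditioned pools its error is then at most $1/4+o(1)$.

**A hypothesis for $\mathcal P$.** Train the metalearner on unconditioned pools. Draw one more pool, $M$ in-context examples from its task, and a uniform index $i$. Fix the learner's coins, and let $h(x)$ be its prediction at $\tilde x\otimes(1,i,\dots,i^{k-1})$.

With probability at least $1-M/n=0.99$, the index $i$ does not occur in the context. Conditioned on such indices, $(x_i,y_i)$ is a draw from $\mathcal P$ that is independent of $h$. Hence the expected error of $h$ on $\mathcal P$ is at most $1/4+0.01+o(1)\le0.27$. By Markov's inequality, it is at most $0.35$ with probability at least $1/5$.

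Repeat a constant number of times and choose the best hypothesis on a validation sample. This gives error at most $0.4$ with probability $2/3$, in time $\mathrm{poly}(d_0)$, contradicting Assumption A. ∎

## C Additional Lemmas

**Lemma C.1.** *Let $Y$ be a random vector or matrix with $\mathbb E\|Y\|_F^2\le\sigma^2$. The average of $\lceil\sigma^2/(\zeta^2\delta)\rceil$ independent copies is within $\zeta$ of $\mathbb EY$ in Frobenius norm with probability at least $1-\delta$.*

*Proof.* The average of $n$ copies has mean squared error at most $\sigma^2/n$. Apply Markov's inequality. ∎

**Lemma C.2.** *Let $H\succeq0$, and let $P^*$ be an orthogonal projection of rank at most $D$. Let $\hat H$ be symmetric with $\|\hat H-H\|\le\zeta/(2D)$. Let $P$ project onto the top $\lfloor D\rfloor$ eigenvectors of $\hat H$, or onto the whole space if its dimension is smaller. Then*

$$\mathrm{tr}((I-P)H)\le\mathrm{tr}((I-P^*)H)+\zeta.$$

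*Proof.* Enlarging $P^*$ can only decrease the right side, so we may assume that $P^*$ and $P$ have the same rank. Then

$$\mathrm{tr}(PH)\ge\mathrm{tr}(P\hat H)-\zeta/2\ge\mathrm{tr}(P^*\hat H)-\zeta/2\ge\mathrm{tr}(P^*H)-\zeta.\qquad∎$$

**Lemma C.3.** *Let $\hat h$ minimize the empirical error on $M$ independent examples among $R$ fixed classifiers. Then*

$$\mathbb E\,\mathrm{err}(\hat h)\le2\min_h\mathrm{err}(h)+\frac{8(1+\ln R)}M.$$

*Proof.* For each $h$ and $t>0$, the multiplicative Chernoff bound gives $\Pr(\mathrm{err}(h)>2\,\widehat{\mathrm{err}}(h)+t)\le e^{-Mt/8}$. A union bound and integration over $t$ give $\mathbb E\max_h(\mathrm{err}(h)-2\,\widehat{\mathrm{err}}(h))\le8(1+\ln R)/M$. Finally, $\mathbb E\,\widehat{\mathrm{err}}(\hat h)\le\min_h\mathrm{err}(h)$. ∎
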